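# Robust Tree Learning: Greedy Structure Recovery from Corrupted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured distribution can be learned greedily, by finding a maximum-weight spanning tree. This approach breaks down in high dimensions when an adversary replaces an $\varepsilon$-fraction of the samples. Efficient robust algorithms exist for balanced Bayesian networks whose graph is given, and the case of an unknown graph was left open. In this paper, we solve this problem for trees. We propose a polynomial-time algorithm that learns any tree-structured distribution whose conditional probabilities are at least $c$, with no information about the tree, to total variation error $\mathrm{poly}(1/c)\,\varepsilon\sqrt{\log(1/\varepsilon)}$. The error does not grow with the number of variables, and its dependence on $\varepsilon$ matches the best known guarantee for a given tree. We also prove that some dependence on $c$ is unavoidable. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm that outputs a tree has a nontrivial error bound in terms of $\varepsilon$ alone.

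## 1 Introduction

Trees are the basic class of graphical models whose structure can be learned efficiently. The method of Chow and Liu [9] measures the dependence of every pair of variables and builds a spanning tree greedily. On clean data, its sample complexity is nearly linear in the number of variables $n$ [2, 10].

On corrupted data, pairwise statistics can be useless. Suppose that $n$ uniform bits form $n/2$ hidden independent pairs, each with correlation $\varepsilon/2$. Mixing in a fraction of about $\varepsilon/2$ of samples in which every pair disagrees makes all pairwise marginals uniform. Yet the true distribution is at total variation distance nearly $1$ from uniform when $n\varepsilon^2$ is large. The outliers are easy to find once the pairs are known, and the pairs are easy to find once the outliers are gone. Cheng et al. [7] showed how to learn a balanced Bayesian network robustly when its graph is known, and asked about unknown graphs.

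We make two contributions. First, we answer this question for trees over any finite alphabet. Our algorithm runs in polynomial time, uses $O(n^2\log n/\varepsilon^2)$ samples, and has error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for any fixed balance parameter. It needs no degree bound, high-temperature condition, lower bound on edge strengths, or ordering of the variables. As far as we know, no efficient algorithm had any dimension-free total variation guarantee for this class. Second, we show that outputting an accurate tree model becomes NP-hard when the balance parameter is allowed to be polynomially small.

Our starting point is the exchange argument that Kveton et al. [17] developed for matroid bandits. It charges the mistakes of the greedy method to the estimation errors on the items where the chosen and optimal bases differ. So we need accurate weights only along two spanning trees, and not on all pairs. We do not know these trees in advance. Our main technical step is a semidefinite program that controls the outliers along every spanning tree at once, to an accuracy set by the error of the current model. Alternating this program with the greedy method reduces the error geometrically.

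We use the following notation. For a function $g$ on pairs and a set of pairs $E$, we let $\|g\|_E=(\sum_{e\in E}g(e)^2)^{1/2}$. We write $x\lesssim y$ when $x\le c^{-C}y$ for a universal constant $C$, where $c\le 1/2$ is the balance parameter. The $b$-th standard basis vector is $\mathbf e_b$.

## 2 Tree Models

We consider distributions on $[k]^n$, where $n,k\ge2$. Let $T$ be a rooted spanning tree on $[n]$ and $\mathrm{pa}(t)$ be the parent of $t$. The root has a dummy parent whose value is constant. A distribution $Q$ is *$T$-structured* if
$$Q(x)=\prod_{t=1}^n Q_t(x_t\mid x_{\mathrm{pa}(t)}).$$
It is *$c$-balanced* if all factors are at least $c$. Then $k\le1/c$, all single-variable marginals are at least $c$, and all pairwise marginals are at least $c^2$.

For any distribution $\mu$, we denote its marginals by $\mu_u$ and $\mu_{uv}$, and its conditionals along $T$ by $\mu_t(b\mid a)$. The $T$-structured distribution with these conditionals is $\mu^T$. If $P$ is $T^*$-structured and $Q$ is $T$-structured, then [9]
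$$\mathrm{KL}(P\|Q)=D(T)+\sum_t\sum_a P_{\mathrm{pa}(t)}(a)\,\mathrm{KL}\big(P_t(\cdot\mid a)\,\|\,Q_t(\cdot\mid a)\big),\tag{1}$$
where $D(T)=\sum_{e\in T^*}I_P(e)-\sum_{e\in T}I_P(e)\ge0$ and $I_P$ is mutual information.

The *covariance* and *strength* of a pair $e=(u,v)$ are
$$C_\mu(e)=\mu_{uv}-\mu_u\mu_v^\top,\qquad s_\mu(e)=\big\|\mathrm{diag}(\mu_u)^{-1/2}\,C_\mu(e)\,\mathrm{diag}(\mu_v)^{-1/2}\big\|_F .$$
The squared strength is a $\chi^2$-divergence, and $I_\mu(e)\le s_\mu(e)^2\le k$. Given weights $g$, $\mathtt{Greedy}(g)$ scans the pairs in decreasing order of $g$ and keeps each pair that does not close a cycle.

## 3 Robust Tree Learning

### 3.1 Model

Let $P$ be a $c$-balanced distribution on an unknown tree $T^*$. A *clean sample* of $N$ points is drawn i.i.d. from $P$. An adversary inspects it and replaces at most $\varepsilon N$ points arbitrarily. The learner receives the resulting *$\varepsilon$-corrupted sample*, together with $\varepsilon$ and $c$. Its goal is to output a tree-structured distribution that is close to $P$.

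### 3.2 Algorithm

The main subroutine is $\mathtt{Reweight}(T,Q,\Delta)$. Its inputs are a tree $T$ rooted at vertex $1$, a $\beta$-balanced model $Q$ on $T$, where $\beta=c^2/2$, and a bound $\Delta$ on the error of $Q$. Let $\rho=1-\beta/2$ and
$$\theta_t=\max_{a,a'}\|Q_t(\cdot\mid a)-Q_t(\cdot\mid a')\|_1 .$$
We also view $\theta_t$ as a function of the edge above $t$. At the root, $\theta_1=0$. When $u$ is in the subtree of $z$, possibly $u=z$, we write $[z,u]$ for the vertices on the downward path from $z$ to $u$.

We use two kinds of features. Each feature $\phi_j$ has a *profile* $\omega_j\in\mathbb R^n$ and a *leak* $\ell_j\ge0$.

- An *edge feature* is indexed by $j=(t,a,b)$. It is
$$\phi_j(x)=\mathbb 1\{x_{\mathrm{pa}(t)}=a\}\big(\mathbb 1\{x_t=b\}-Q_t(b\mid a)\big),$$
with $\omega_j=\mathbf e_t$ and $\ell_j=0$.
- A *path feature* is indexed by $j=(I,J,a,b)$, where $I=[z,u]$ and $J=[y,v]$ are disjoint. It is
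$$\phi_j(x)=\big(\mathbb 1\{x_u=a\}-Q_u(a)\big)\mathbb 1\{x_v=b\},$$
with $\omega_j(t)=\rho^{\mathrm{dist}(t,u)}\mathbb 1\{t\in I\}$ and $\ell_j=\theta_z+\theta_y$.

The leak is the price of cutting the two paths off from their ancestors. The profile records where the feature fluctuates after the cut. Our tests are the polynomials $q_A(x)=\phi(x)^\top A\,\phi(x)$, where $A$ ranges over
$$\mathcal A=\Big\{A\succeq0:\ \sum_{j,j'}|A_{jj'}|\Big(\langle\omega_j,\omega_{j'}\rangle+\frac{\ell_j\ell_{j'}}{\Delta}+\frac1n\Big)\le1\Big\}.$$

Let $\mathcal W$ be the set of probability vectors on the $N$ received points whose entries are at most $1/((1-\varepsilon)N)$. We treat each $w\in\mathcal W$ as a distribution on $[k]^n$. The subroutine returns a solution, up to additive error $\varepsilon$, of
$$\min_{w\in\mathcal W}\ \max_{A\in\mathcal A}\ \big[(1-\varepsilon)\,\mathbb E_w q_A-\mathbb E_Q q_A\big].\tag{2}$$
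There are $O(n^4k^2)$ features, and $\mathbb E_Qq_A$ involves only marginals of $Q$ on at most four variables. The objective is affine in each of $w$ and $A$, and both range over compact sets given by polynomial-size semidefinite constraints. So (2) can be solved in polynomial time.

> **Algorithm 1** $\mathtt{RobustTree}$
>
> **Input:** Corrupted sample, $\varepsilon$, $c$
>
> $\Delta_i\leftarrow 2^iK\varepsilon^2\log(1/\varepsilon)$ for $i\ge0$, with $K$ as in Theorem 3
> $H\leftarrow$ the least $i\ge0$ such that $\Delta_i\ge2nk$
> $T\leftarrow$ any spanning tree
> **for** $i=H,\dots,0$ **do**
> &emsp;// Fit the parameters
> &emsp;$Q\leftarrow$ the uniform distribution
> &emsp;**for** $l=H,\dots,i+1$ **do** $w\leftarrow\mathtt{Reweight}(T,Q,\Delta_l)$ and $Q\leftarrow w^T$
> &emsp;**if** $i=0$ **then return** $Q$
> &emsp;// Improve the tree
> &emsp;$w\leftarrow\mathtt{Reweight}(T,Q,\Delta_i)$ and $T\leftarrow\mathtt{Greedy}(s_w)$

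Algorithm 1 solves (2) only $O(\log^2(nk/\varepsilon))$ times.

## 4 Analysis

The analysis has three parts. First, we reduce the error of the greedy tree to estimation errors along two trees. Second, we bound these errors and prove our upper bound. Third, we prove a computational lower bound.

### 4.1 Notation

We write $s=s_P$. The *missing strength* of a tree $T$ is
$$m(T)=\|s\|_{T^*\setminus T}.$$
Since $0\le I_P\le s^2$, we have $D(T)\le m(T)^2$.

We assume that $K\ge3$ and $\varepsilon\le1/K$, and let $\eta=K^{-1/4}$. The factors hidden by $\lesssim$ never depend on $K$. A call $\mathtt{Reweight}(T,Q,\Delta)$ is *valid* if $Q$ is $\beta$-balanced on $T$ and
$$\Delta\ge\max\{\Delta_0,\ \mathrm{KL}(P\|Q),\ m(T)^2\}.$$

For a coefficient vector $\alpha$ on the features, we let $f_\alpha=\sum_j\alpha_j\phi_j$ and
$$\|\alpha\|_*^2=\Big\|\sum_j|\alpha_j|\omega_j\Big\|_2^2+\frac1\Delta\Big(\sum_j|\alpha_j|\ell_j\Big)^2+\frac{\|\alpha\|_1^2}{n}.$$
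Note that $\alpha\alpha^\top\in\mathcal A$ exactly when $\|\alpha\|_*\le1$.

### 4.2 Error Decomposition

We use the following exchange lemma, specialized to spanning trees.

**Lemma 1** (Kveton et al. [17, Lemma 1]). *For any spanning trees $T=\{e_1,\dots,e_{n-1}\}$ and $T'$, there is a bijection $\pi:T\to T'$ that fixes $T\cap T'$, such that $\{e_1,\dots,e_{i-1},\pi(e_i)\}$ is a forest for all $i$.*

Let $T=\mathtt{Greedy}(g)$ for some $g\ge0$, with its edges listed in the order of selection. Then $\pi(e_i)$ was available when $e_i$ was selected, and so $g(\pi(e_i))\le g(e_i)$. Because $\pi$ fixes the common edges,
$$\|g\|_{T'\setminus T}\le\|g\|_{T\setminus T'}\quad\text{for all spanning trees }T'.\tag{3}$$
We apply (3) twice, once to the true tree and once to the learned tree.

**Theorem 1.** *Every spanning tree $T$ satisfies $\|s\|_{T\setminus T^*}\le(1-c)\,m(T)$. If $T=\mathtt{Greedy}(g)$ for some $g\ge0$, then also*
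$$c\,m(T)\le\|g-s\|_{T^*\setminus T}+\|g-s\|_{T\setminus T^*}.$$

*Proof.* First, we show that $T^*$ is optimal by a multiplicative margin. Let $B_{uv}$ be the matrix whose Frobenius norm defines $s(u,v)$. If $z$ is on the $T^*$-path from $u$ to $v$, the Markov property gives $B_{uv}=B_{uz}B_{zv}$.

For an edge $(u,v)$ of $T^*$, we have $P_{uv}\ge cP_uP_v^\top$ entrywise. So $C_P(u,v)$ is $1-c$ times the covariance of another joint distribution with the same marginals. By the Cauchy–Schwarz inequality, $\|B_{uv}\|_{\rm op}\le1-c$. It follows that $s(e)\le(1-c)s(f)$ for every $e\notin T^*$ and every edge $f$ on the $T^*$-path between the endpoints of $e$.

Second, let $g^*=s$ on $T^*$ and $g^*=s/(1-c)$ elsewhere. When ties are broken in favor of $T^*$, each pair outside $T^*$ is scanned after all edges on its path. So $\mathtt{Greedy}(g^*)=T^*$, and (3) gives the first claim.

Finally, let $T=\mathtt{Greedy}(g)$. By the first claim and (3),
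$$c\,m(T)\le\|s\|_{T^*\setminus T}-\|s\|_{T\setminus T^*}\le\big(\|s\|_{T^*\setminus T}-\|g\|_{T^*\setminus T}\big)+\big(\|g\|_{T\setminus T^*}-\|s\|_{T\setminus T^*}\big).$$
The second claim follows from the triangle inequality. ∎

### 4.3 Upper Bound

The guarantee of $\mathtt{Reweight}$ is below. Its proof is in Appendix A.

**Lemma 2.** *Let $N\ge C_1n^2\log(nk/\delta)/\varepsilon^2$ for a large universal constant $C_1$. With probability at least $1-\delta$ over the clean sample, the following holds for every corruption and every valid call. All single-variable and pairwise probabilities of the output $w$ are within $5\varepsilon$ of those of $P$, and for all $\alpha$,*
$$|\mathbb E_wf_\alpha-\mathbb E_Pf_\alpha|+\varepsilon\,|\mathbb E_Pf_\alpha|\lesssim\eta\sqrt\Delta\,\|\alpha\|_* .$$

Now we show that one call improves both the parameters and the tree.

**Theorem 2** (contraction). *Let $K=c^{-C_0}$ for a large universal constant $C_0$. On the event of Lemma 2, let $w$ be the output of a valid call. Then $w^T$ is $\beta$-balanced, and*
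$$\mathrm{KL}(P\|w^T)\le m(T)^2+\Delta/4,\qquad m(\mathtt{Greedy}(s_w))^2\le\Delta/4 .$$

*Proof.* The pairwise probabilities of $w$ are at least $c^2-5\varepsilon\ge\beta$. So $w^T$ is $\beta$-balanced. Since the marginals of $w$ and $P$ differ by at most $5\varepsilon$, every pair $e$ satisfies
$$|s_w(e)-s(e)|\lesssim\|C_w(e)-C_P(e)\|_F+\varepsilon s(e).\tag{4}$$
Let $\mathrm{err}_j=|\mathbb E_w\phi_j-\mathbb E_P\phi_j|+\varepsilon|\mathbb E_P\phi_j|$. Suppose that $\|\alpha\|_*\le M\|\alpha\|_2$ for all $\alpha$ supported on a set of features $\mathcal J$. Then Lemma 2 and $\ell_2$ duality give
$$\Big(\sum_{j\in\mathcal J}\mathrm{err}_j^2\Big)^{1/2}\lesssim M\eta\sqrt\Delta.\tag{5}$$

*Step 1: edges of $T$.* Let $\mathcal J$ be the set of all edge features. There are at most $k^2$ of them per vertex, and so $M\lesssim1$. For $j=(t,a,b)$ and $\mu\in\{w,P\}$,
$$\mu_t(b\mid a)-Q_t(b\mid a)=\mathbb E_\mu\phi_j\,/\,\mu_{\mathrm{pa}(t)}(a).$$
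Therefore $|w_t(b\mid a)-P_t(b\mid a)|\lesssim\mathrm{err}_j$, and
$$\sum_{t,a,b}\big(w_t(b\mid a)-P_t(b\mid a)\big)^2\lesssim\eta^2\Delta.\tag{6}$$
We bound each divergence in (1) by the $\chi^2$-divergence and get $\mathrm{KL}(P\|w^T)-D(T)\lesssim\eta^2\Delta$. This proves the first inequality when $C_0$ is large.

For $e=(\mathrm{pa}(t),t)$, the $(a,b)$ entry of $C_\mu(e)$ is
$$\mu_{\mathrm{pa}(t)}(a)\sum_{a'}\mu_{\mathrm{pa}(t)}(a')\big(\mu_t(b\mid a)-\mu_t(b\mid a')\big).$$
Moreover, $|P_t(b\mid a)-P_t(b\mid a')|\lesssim s(e)$. So (4) and (6) imply
$$\|s_w-s\|_E\lesssim\eta\sqrt\Delta+\varepsilon\|s\|_E\quad\text{for all }E\subseteq T.\tag{7}$$

*Step 2: edges of any other spanning tree $T'$.* Call the components of $T\cap T'$ *clusters*. Contract the clusters in $T'$, and root the resulting tree at the cluster of vertex $1$. Each other cluster $G$ has one edge $(u,v)$ to its parent, with $u\in G$. These are exactly the edges of $T'\setminus T$.

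We assign two disjoint downward paths in $T$ to this edge. Let $z$ be the top vertex of $G$ in $T$, and let $I=[z,u]\subseteq G$.

- If $v$ is not in the subtree of $z$, let $y=1$.
- Otherwise, let $y$ be the first vertex outside $G$ on the path from $z$ to $v$.

In both cases, $J=[y,v]$ is disjoint from $G$. Let $\mathcal J$ contain the $k^2$ features $(I,J,a,b)$ of each such cluster.

The paths $I$ of different clusters are disjoint, and the profiles decay geometrically. So the first term of $\|\alpha\|_*^2$ is $\lesssim\|\alpha\|_2^2$. The same holds for the third term, because $|\mathcal J|\le nk^2$. For the second term, the edge above $z$ lies in $T\setminus T'$ and has its lower endpoint in $G$. When $y\ne1$, the edge above $y$ lies in $T\setminus T'$ and has its upper endpoint in $G$. So each edge of $T\setminus T'$ appears in the leaks of at most two clusters. By the Cauchy–Schwarz inequality,
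$$M\lesssim1+\|\theta\|_{T\setminus T'}/\sqrt\Delta .$$

Now we bound the leak. For the edge $e$ above $t$,
$$\theta_t\lesssim s(e)+\max_a\|Q_t(\cdot\mid a)-P_t(\cdot\mid a)\|_1 .$$
By (1) and Pinsker's inequality, the squares of the last terms sum to $\lesssim\Delta$. Furthermore, $T\setminus T'\subseteq(T\setminus T^*)\cup(T^*\setminus T')$. So Theorem 1 and the validity of the call give
$$\|\theta\|_{T\setminus T'}\lesssim\sqrt\Delta+m(T)+m(T')\lesssim\sqrt\Delta+m(T').$$

The $(a,b)$ entry of $C_\mu(u,v)$ is
$$\mathbb E_\mu\phi_{(I,J,a,b)}-\mu_v(b)\sum_{b'}\mathbb E_\mu\phi_{(I,J,a,b')}.$$
Its values under $w$ and $P$ therefore differ by $\lesssim\sum_{b'}\mathrm{err}_{(I,J,a,b')}$. We combine this with (4), (5), and (7), and get
$$\|s_w-s\|_E\lesssim\eta\big(\sqrt\Delta+m(T')\big)+\varepsilon\|s\|_E\quad\text{for all }T'\text{ and }E\subseteq T'.\tag{8}$$

*Step 3: the greedy tree.* Let $T^+=\mathtt{Greedy}(s_w)$. We apply (8) to $T^*\setminus T^+\subseteq T^*$ and to $T^+\setminus T^*\subseteq T^+$. The norm of $s$ on each set is at most $m(T^+)$, and $\varepsilon\le\eta$. So Theorem 1 gives
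$$m(T^+)\lesssim\eta\big(\sqrt\Delta+m(T^+)\big).$$
When $C_0$ is large, $\eta$ times the hidden factor is at most $1/3$. Then $m(T^+)\le\sqrt\Delta/2$. ∎

Our main result follows by induction.

**Theorem 3** (upper bound). *There are universal constants $C_0$ and $C_1$ such that the following holds. Let $K=c^{-C_0}$, $\varepsilon\le1/K$, and $N\ge C_1n^2\log(nk/\delta)/\varepsilon^2$. Given an $\varepsilon$-corrupted sample of size $N$ from any $c$-balanced tree-structured $P$, $\mathtt{RobustTree}$ runs in polynomial time and returns a tree-structured $Q$. With probability at least $1-\delta$,*
$$\mathrm{KL}(P\|Q)\le K\varepsilon^2\log(1/\varepsilon),\qquad d_{\rm TV}(P,Q)\le\sqrt K\,\varepsilon\sqrt{\log(1/\varepsilon)} .$$

*Proof.* We work on the event of Lemma 2 and show that $m(T)^2\le\Delta_i/2$ at the start of iteration $i$. This holds for $i=H$ because $m(T)^2\le nk$.

First, consider the inner loop. It starts with $\mathrm{KL}(P\|Q)\le n\log k\le\Delta_H$. If $\mathrm{KL}(P\|Q)\le\Delta_l$ at step $l>i$, then the call is valid. By Theorem 2, the new divergence is at most $\Delta_i/2+\Delta_l/4\le\Delta_{l-1}$. So the loop ends with $\mathrm{KL}(P\|Q)\le\Delta_i$.

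Second, suppose that $i>0$. Then the next call is valid, and the new tree satisfies $m(T)^2\le\Delta_i/4=\Delta_{i-1}/2$.

Finally, at $i=0$, the output satisfies $\mathrm{KL}(P\|Q)\le\Delta_0$. The total variation bound is Pinsker's inequality. ∎

### 4.4 Lower Bound

With unlimited computation, error $O(\varepsilon)$ is attainable from polynomially many samples for every $c$ (Section 5). We show that an efficient learner cannot match this.

We use the following result of Dinur et al. [15]. Fix any integer $h\ge3$ and any $\zeta>0$. For an $h$-uniform hypergraph with vertex weights that sum to one, it is NP-hard to distinguish two cases. In a *yes* instance, some vertex cover has weight at most $1/(h-1)+\zeta$. In a *no* instance, every independent set has weight at most $\zeta$.

**Theorem 4** (lower bound). *Fix any $\varepsilon,\gamma\in(0,1)$. Suppose that an algorithm runs in time $\mathrm{poly}(n,1/c)$ and, given an $\varepsilon$-corrupted sample from any $c$-balanced tree-structured $P$, outputs with probability at least $2/3$ a tree $T$ and a $T$-structured $Q$ such that $d_{\rm TV}(P,Q)\le1-\gamma$. Then $\mathrm{NP}=\mathrm{RP}$.*

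*Proof.* Let $\zeta=\min\{\varepsilon,\gamma\}/30$ and choose $h$ such that $1/(h-1)\le\zeta$. Take a hypergraph with $L$ vertices, which we call *states*, and weights $p$. Let $r=\lceil L/\zeta^2\rceil$.

For each hyperedge, we create $h$ new variables and arrange them in a cycle. Each of the $h$ states in the hyperedge *owns* one edge of this cycle. So the edges owned by any one state form a matching. The alphabet is $[L]\times[r]$.

We define a distribution $R$ as follows. Draw a state $\sigma\sim p$ and set $X_v=(\sigma,Y_v)$ for all $v$. The values $Y_v$ are uniform on $[r]$, equal across each edge owned by $\sigma$, and otherwise independent.

For a tree $T$, let $\mathcal S_T$ be the set of states whose owned edges all lie in $T$. This set is independent because $T$ contains no cycle. Our reduction runs the learner on samples from $R$ and accepts if $p(\mathcal S_T)>\zeta$. It never accepts a no instance.

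First, we show that every $T$-structured $Q$ satisfies
$$1-d_{\rm TV}(R,Q)=\sum_x\min\{R(x),Q(x)\}\le p(\mathcal S_T)+\zeta.\tag{9}$$
Fix $\sigma\notin\mathcal S_T$. Choose an edge $(u,v)\notin T$ owned by $\sigma$, and an interior vertex $z$ of the $T$-path from $u$ to $v$. Under $R$, the event $\mathcal E_{yy'}=\{X_u=X_v=(\sigma,y),\ X_z=(\sigma,y')\}$ has probability $p_\sigma/r^2$. Under $Q$, the variables $X_u$ and $X_v$ are independent given $X_z$. We bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality twice. This shows that the points with state $\sigma$ contribute at most
$$\frac{\sqrt{p_\sigma}}{r}\sum_{y,y'}\sqrt{Q(\mathcal E_{yy'})}\le\frac{\sqrt{p_\sigma}}{r}\sum_{y'}\sqrt{Q(X_z=(\sigma,y'))}\le\sqrt{p_\sigma/r}.$$
These terms sum to at most $\sqrt{L/r}\le\zeta$, which proves (9).

Second, consider a yes instance. Let $R'$ be $R$ conditioned on $\sigma$ being outside the cover, so that $d_{\rm TV}(R,R')\le2\zeta$. The edges owned by these states form a forest, since every cycle loses an edge. Extend this forest to a spanning tree. Then $R'$ is structured on this tree. In particular, a child copies the state of its parent, copies $Y$ if that state owns the edge, and otherwise draws $Y$ afresh. Now mix each factor with the uniform distribution at rate $\zeta/n$. The result is a $c$-balanced $P$ with $c=\zeta/(nLr)$ and $d_{\rm TV}(P,R)\le3\zeta$.

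Finally, couple the sample from $R$ with a clean sample from $P$. By Markov's inequality, they differ in at most $\varepsilon N$ points with probability at least $9/10$. So with probability at least $2/3-1/10$, the learner returns $Q$ such that $1-d_{\rm TV}(R,Q)\ge\gamma-3\zeta>2\zeta$. By (9), the reduction then accepts. ∎

### 4.5 Summary of Theoretical Results

For fixed $c$, Theorem 3 gives error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. This is the rate that Cheng et al. [7] obtain when the graph is given. The statistical query lower bound of Diakonikolas et al. [14] indicates that efficient algorithms cannot improve this rate even for binary product distributions.

Theorem 4 shows that the factor $\mathrm{poly}(1/c)$ cannot be replaced by a constant. It applies to learners that output a tree, and its alphabet grows with the instance.

## 5 Related Work

The closest work is that of Cheng et al. [7], whose algorithm was accelerated by Cheng and Lin [8]. These papers treat binary Bayesian networks under balance assumptions, and both require the graph. Our edge features are essentially theirs.

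For unknown graphs, minimum-distance selection from a cover of all tree models attains error $O(\varepsilon)$ with $\tilde O(nk^2/\varepsilon^2)$ samples, but takes exponential time (see Brustle et al. [4]). Diakonikolas et al. [13] learn Ising models efficiently to error $O(\varepsilon\log(1/\varepsilon))$ under Dobrushin's condition. This condition bounds the total interaction at each vertex, and a balanced tree can violate it by a factor of order $n$. Boix-Adserà et al. [3] learn tree Ising models robustly in a local distance, which compares small marginals and does not give a dimension-free bound on the joint distribution.

Our proofs build on several known ideas. Lemma 1 and its use for charging greedy mistakes are from Kveton et al. [17], and the resulting itemwise domination goes back to Gale [16]. Pairings of tree edges also appear in the analysis of the Chow–Liu method on clean data [2]. Controlling outliers through second moments is due to Diakonikolas et al. [12] and Lai et al. [18]. Repeatedly solving a convex program centered at the current estimate follows Cheng et al. [6]. Entrywise $\ell_1$ constraints on a semidefinite matrix come from sparse PCA [11] and robust sparse estimation [1]. The resets in Lemma 3 are the classical Doeblin splitting of a Markov kernel. What we add to these tools is the set $\mathcal A$ and the proof that it is both rich enough to cover every tree and small enough for the clean data to pass.

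## 6 Conclusions

We show that a balanced tree model can be learned from adversarially corrupted samples in polynomial time, with the same dependence on $\varepsilon$ as when the tree is known. We also show that the corresponding guarantee for all tree models is NP-hard to achieve with a tree as the output.

Several questions remain. Our sample size is quadratic in $n$, while nearly linear size suffices with unlimited computation. We do not know whether this gap is inherent. Our results also leave open general unbalanced models over a fixed alphabet, and unbalanced models when the output need not be a tree. Finally, the program in (2) is large, and we have not evaluated it empirically.

## A Technical Lemmas

**Lemma 3.** *There is $\kappa\lesssim1$, depending only on $c$, such that the following holds. For any $\beta$-balanced $Q$ on $T$ and any $A\in\mathcal A$, there is a function $W\ge0$ with*
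$$\mathbb E_Q\exp(W^2/\kappa)\le2,\qquad\big|\sqrt{q_A(x)}-W(x)\big|\lesssim\sqrt\Delta\quad\text{for all }x.$$

*Proof.* We express each feature through independent random variables, up to its leak. This lets us reveal the vertices in any order.

*Step 1: independent variables.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$. For a distribution $p$ on $[k]$ with entries at least $\beta$, cut $[0,1)$ into $k$ *reset* intervals of length $\beta$, followed by $k$ intervals of lengths $p(1)-\beta,\dots,p(k)-\beta$. Label each group by $1,\dots,k$, and let $F(p,U)$ be the label of the interval that contains $U$.

Set $X_t=F(Q_t(\cdot\mid X_{\mathrm{pa}(t)}),U_t)$. Then $X\sim Q$. Given $X=x$, the variables $U_t$ remain independent, and $U_t$ is uniform on $\{U:F(Q_t(\cdot\mid x_{\mathrm{pa}(t)}),U)=x_t\}$.

*Step 2: contracting maps.* Let $\mathbf u$ be the uniform vector on $[k]$. For each non-root $t$, define a random affine map on $\{\xi\in\mathbb R^k:\sum_a\xi_a=1\}$ by
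$$\Gamma_t(\xi)=\mathbf u+\sum_a\xi_a\lambda_a(\mathbf e_{b_a}-\mathbf u),$$
where
$$b_a=F(Q_t(\cdot\mid a),U_t),\qquad\lambda_a=\rho+\tfrac12Q_t(b_a\mid a)\,\mathbb 1\{U_t\text{ is in a reset interval}\}.$$
Given $b_a=b$, a reset has probability $\beta/Q_t(b\mid a)$. So $\mathbb E[\lambda_a\mid b_a]=1$, and
$$\mathbb E\,\Gamma_t(\mathbf e_a)=Q_t(\cdot\mid a),\qquad\mathbb E[\Gamma_t(\mathbf e_{x_{\mathrm{pa}(t)}})\mid X=x]=\mathbf e_{x_t}.\tag{10}$$

Every realization of $\Gamma_t$ is $\rho$-Lipschitz in $\ell_1$. To see this, let $d$ have zero sum. Without a reset, the linear part of $\Gamma_t$ sends $d$ to $\rho\sum_ad_a\mathbf e_{b_a}$. With a reset, all $b_a$ are equal to some $b$, and $d$ is sent to $\frac12(\sum_ad_aQ_t(b\mid a))(\mathbf e_b-\mathbf u)$, whose norm is at most $\|d\|_1/2$. Since $\|\Gamma_t(\mathbf u)-\mathbf u\|_1\le3$, the maps also preserve the $\ell_1$ ball of radius $6/\beta$ around $\mathbf u$.

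*Step 3: cutting off a path.* For $I=[z,u]$, let $\tilde X_z=F(Q_z,U_z)$, where $Q_z$ is the marginal. Let $Y_I$ be obtained from $\mathbf e_{\tilde X_z}$ by applying $\Gamma_t$ for $t\in I\setminus\{z\}$, from top to bottom. By Step 2:

- $Y_I$ depends only on $(U_t)_{t\in I}$, $\mathbb EY_I=Q_u$, and $\|Y_I\|_1\lesssim1$.
- Changing $U_t$ changes $Y_I$ by at most $(12/\beta)\rho^{\mathrm{dist}(t,u)}$ in $\ell_1$.

The marginal $Q_z$ is a mixture of the rows $Q_z(\cdot\mid a)$. So the interval endpoints that define $\tilde X_z$ and $X_z$ differ by at most $\theta_z$, and $\Pr(\tilde X_z\ne x_z\mid X=x)\le2\theta_z/\beta$.

By conditional independence, $\mathbb E[Y_I\mid X=x]$ is the image of $\mathbb E[\mathbf e_{\tilde X_z}\mid X=x]$ under the composition of the conditionally averaged maps. This composition is $1$-Lipschitz, and by (10) it sends $\mathbf e_{x_z}$ to $\mathbf e_{x_u}$. Therefore
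$$\big\|\mathbb E[Y_I\mid X=x]-\mathbf e_{x_u}\big\|_1\le4\theta_z/\beta .$$

Let $\Phi_j=(Y_I(a)-Q_u(a))\,Y_J(b)$ for a path feature, and $\Phi_j=\phi_j(X)$ for an edge feature. Since $I$ and $J$ are disjoint, $Y_I$ and $Y_J$ are independent given $X$. So for all $j$ and $x$,
$$\big|\mathbb E[\Phi_j\mid X=x]-\phi_j(x)\big|\lesssim\ell_j.\tag{11}$$

*Step 4: four orders.* Take two depth-first preorders of $T$ that visit children in opposite orders, and their two reversals. We claim that for any disjoint $I=[z,u]$ and $J=[y,v]$, one of these orders puts all of $J$ before all of $I$.

If $v$ is not in the subtree of $z$, then $v$ precedes $z$ in one of the preorders, and that order works. Otherwise, disjointness implies that $y$ is a proper descendant of $z$ and that $u$ is not in the subtree of $y$. Then one preorder puts $I$ before $J$, and its reversal works.

Assign each path feature to such an order, and each edge feature to a preorder. Reveal the variables $U_t$ in the assigned order and consider the Doob martingale of $\Phi_j$. For a path feature, it stays at zero until the first vertex of $I$ is revealed, and $Y_J$ is known by then. So its increment at $t$ is zero when $t\notin I$, and is $\lesssim\omega_j(t)$ in absolute value when $t\in I$. For an edge feature $(t,a,b)$, the martingale starts at zero and moves only at $t$, by at most $1$.

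*Step 5: concentration.* Write $A_{jj'}=\langle\mathbf v_j,\mathbf v_{j'}\rangle$ and let $S=\sum_j\Phi_j\mathbf v_j$. Grouping the features by order splits $S$ into four vector-valued martingales. In each of them, the squared norm of the increment at $t$ is
$$\lesssim\sum_{j,j'}|A_{jj'}|\,\omega_j(t)\,\omega_{j'}(t).$$
These deterministic bounds sum to $\lesssim1$, because $A\in\mathcal A$.

Pinelis [19, Theorem 3.5] shows that a Euclidean martingale that starts at zero and has increments bounded by $d_t$ exceeds $r$ in norm with probability at most $2\exp(-r^2/(2\sum_td_t^2))$. It follows that $\mathbb E\exp(\|S\|^2/\kappa)\le2$ for some $\kappa\lesssim1$.

Let $W(x)=\|\mathbb E[S\mid X=x]\|$. The first claim follows from Jensen's inequality. Since $\sqrt{q_A(x)}=\|\sum_j\phi_j(x)\mathbf v_j\|$, the triangle inequality and (11) give
$$\big|\sqrt{q_A(x)}-W(x)\big|^2\lesssim\sum_{j,j'}|A_{jj'}|\,\ell_j\ell_{j'}\le\Delta .$$
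This is the second claim. ∎

**Lemma 4.** *Let $\tau=2\kappa\log(1/\varepsilon)$. In any valid call, every $A\in\mathcal A$ satisfies*
$$\mathbb E_Pq_A\lesssim1+\Delta,\qquad|\mathbb E_Pq_A-\mathbb E_Qq_A|\lesssim\Delta+\sqrt\Delta,\qquad\mathbb E_P(q_A-\tau)_+\lesssim\Delta+\varepsilon .$$

*Proof.* Let $Z=W^2/\kappa$. Since $\mathrm{KL}(P\|Q)\le\Delta$, the Donsker–Varadhan inequality gives $\mathbb E_Pg\le\Delta+\log\mathbb E_Qe^g$ for every $g$. By Lemma 3, $q_A-2W^2\lesssim\Delta$ and $|q_A-W^2|\lesssim\sqrt\Delta\,W+\Delta$.

First, take $g=Z$. Then $\mathbb E_PW^2\lesssim1+\Delta$, which gives the first claim.

Second, for $|\lambda|\le1/2$, we have $e^{\lambda Z}\le1+\lambda Z+2\lambda^2e^Z$. So $\log\mathbb E_Qe^{\lambda Z}\le\lambda\,\mathbb E_QZ+4\lambda^2$. Taking $g=\lambda Z$ with $\lambda=\pm\min\{1/2,\sqrt\Delta\}$ gives $|\mathbb E_PZ-\mathbb E_QZ|\lesssim\Delta+\sqrt\Delta$. The mean of $|q_A-W^2|$ obeys the same bound under both $P$ and $Q$. This gives the second claim.

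Finally, take $g=(Z-\log(1/\varepsilon))_+$. Then $\mathbb E_Qe^g\le1+2\varepsilon$, and so $\mathbb E_P(2W^2-\tau)_+\le2\kappa(\Delta+2\varepsilon)$. This gives the third claim. ∎

**Proof of Lemma 2.** Let $\hat P$ be the empirical distribution of the clean sample. Let $\mathcal G$ be the set of polynomials of degree at most four in the indicators $\mathbb 1\{x_v=a\}$ whose coefficients have $\ell_1$ norm at most $4n$. Each feature has degree at most two and coefficient norm at most $2$, and $\sum_{j,j'}|A_{jj'}|\le n$. So for every call, $\mathcal G$ contains all $q_A$ with $A\in\mathcal A$ and all $f_\alpha$ with $\|\alpha\|_*\le1$.

First, we control the clean sample. The class $\mathcal G$ is $4n$ times the symmetric convex hull of at most $(nk+1)^4$ functions bounded by $1$. So its Rademacher complexity is $O(n\sqrt{\log(nk)/N})$. By symmetrization, the contraction principle, and the bounded differences inequality [5], with probability at least $1-\delta$,
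$$|\mathbb E_{\hat P}g-\mathbb E_Pg|\le\varepsilon\quad\text{and}\quad\mathbb E_{\hat P}(g-\tau)_+\le\mathbb E_P(g-\tau)_++\varepsilon\quad\text{for all }g\in\mathcal G.\tag{12}$$
This event depends on neither the adversary nor the call.

Second, any $w\in\mathcal W$ can be written as
$$(1-\varepsilon)w=\hat P-\nu_-+\nu_+,\tag{13}$$
where $\nu_+\ge0$ is the part of $(1-\varepsilon)w$ on the replaced points and $0\le\nu_-\le\hat P$. The masses of $\nu_+$ and $\nu_-$ are at most $\varepsilon$ and $2\varepsilon$, respectively. So for any $f$,
$$(1-\varepsilon)(\mathbb E_wf-\mathbb E_Pf)=(\mathbb E_{\hat P}f-\mathbb E_Pf)+\varepsilon\,\mathbb E_Pf-\int f\,d\nu_-+\int f\,d\nu_+.\tag{14}$$
When $f$ is the indicator of a value of one or two variables, the right-hand side is at most $3\varepsilon$ in absolute value. This proves the claim about the marginals.

Third, we bound the second moments of $\nu_\pm$ for the output $w$. Let $V=\Delta+\sqrt\Delta+\varepsilon\log(1/\varepsilon)$. By (12) and Lemma 4, every $A\in\mathcal A$ satisfies
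$$\int q_A\,d\nu_-\le2\varepsilon\tau+\mathbb E_{\hat P}(q_A-\tau)_+\lesssim V,\qquad|\mathbb E_{\hat P}q_A-\mathbb E_Qq_A|\lesssim V .$$
The uniform distribution $w^\circ$ on the unmodified points is in $\mathcal W$ and satisfies $(1-\varepsilon)w^\circ\le\hat P$. Since $q_A\ge0$, the value of (2) is $\lesssim V$. Then by (13),
$$\int q_A\,d\nu_+=\big[(1-\varepsilon)\mathbb E_wq_A-\mathbb E_Qq_A\big]+\big[\mathbb E_Qq_A-\mathbb E_{\hat P}q_A\big]+\int q_A\,d\nu_-\lesssim V .$$

Finally, let $\|\alpha\|_*\le1$, so that $f_\alpha^2=q_A$ for $A=\alpha\alpha^\top\in\mathcal A$. By the Cauchy–Schwarz inequality, $|\int f_\alpha\,d\nu_\pm|\lesssim\sqrt{\varepsilon V}$. By Lemma 4, $\varepsilon|\mathbb E_Pf_\alpha|\lesssim\varepsilon\sqrt{1+\Delta}\le\sqrt{\varepsilon V}$. So (12) and (14) give
$$|\mathbb E_wf_\alpha-\mathbb E_Pf_\alpha|+\varepsilon|\mathbb E_Pf_\alpha|\lesssim\sqrt{\varepsilon V}.$$
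Because $\Delta\ge K\varepsilon^2\log(1/\varepsilon)$ and $\varepsilon\le1/K$, we have $\varepsilon V\le3\eta^2\Delta$. The claim for all $\alpha$ follows by scaling. ∎
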